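# HALS IS TURING COMPLETE: UNDECIDABLE SUPPORTS AND LIMIT VALUES IN NONNEGATIVE MATRIX FACTORIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we prove that hierarchical alternating least squares (HALS), the standard column-wise algorithm for Nonnegative Matrix Factorization, can simulate any program when run in exact arithmetic. For one fixed nonnegative matrix and inner dimension five, it is undecidable from a rational starting point whether a given zero entry of the factors ever becomes nonzero. This holds even among runs that converge to a global minimizer. For a second fixed matrix, no algorithm computes the limit of the objective to a certain fixed accuracy, and the length of a plateau has no computable bound. For cyclic coordinate descent on one strongly convex quadratic over the nonnegative orthant, it is undecidable whether the support eventually stops changing. These are worst-case instances, and they violate strict complementarity.

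***Index Terms*—** Sparse NMF, Manifold identification, Coordinate descent, Undecidability

## 1. INTRODUCTION

Nonnegative Matrix Factorization (NMF) represents data as sums of nonnegative parts [2]. Given $A\in\mathbb R_+^{n\times m}$, it solves

$$\min_{X\in\mathbb R_+^{n\times r},\ Y\in\mathbb R_+^{r\times m}}F(X,Y)=\tfrac12\|A-XY\|_F^2.\tag{1}$$

The problem is NP-hard [3], already for $r=2$ [4], and it can have spurious local minima at every inner dimension $r\ge2$ [5]. It is therefore solved by local methods, such as Proximal Alternating Linearized Minimization (PALM) [6], HALS [7, 8], and their sparse variants [9].

The support of the iterates is often observed to settle after finitely many steps [10]. Manifold identification theory explains this under a nondegeneracy condition [11], and second-order steps can then be taken on the identified manifold [12]. Bai, Chen and Ma [1] bring this approach to sparse NMF with their algorithm PALM-NA. Their identification theorem assumes nondegeneracy of the unknown limit and gives no bound on the identification time. Their experiments also show a sudden late drop in the objective. For nondegenerate strongly convex problems, identification times have been bounded in terms of the solution [13, 14].

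Two questions remain for anyone who runs such a method. Can we tell that a zero entry will stay zero? Can we tell that the objective has finished dropping?

This paper shows that, for HALS in exact arithmetic, no algorithm answers either question on all rational starting points, even for a fixed matrix and $r=5$. HALS is the column-wise form of the scheme in [1], as Section 2 explains. Our theorems do not cover the two-block forms of PALM and PALM-NA.

The closest results in optimization show that predicting the simplex method or the $k$-means method is PSPACE-complete [15, 16]. Those methods terminate, so their behavior is decidable. Recurrent networks with asymmetric weights are Turing complete [17], which makes their stability undecidable [18]. A descent method, however, has symmetric couplings and a decreasing energy. Šíma, Orponen and Antti-Poika [19] showed that symmetric networks are Turing complete when driven by an *external* clock, and we borrow their idea of letting a clock direct the flow of information. Our main step is to generate a stable clock inside a convergent run of HALS, and to keep the computation correct while the clock decays to zero. We know of no earlier undecidability result for an NMF algorithm or for coordinate descent on a convex quadratic.

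**Notation.** We write $Z=(X,Y)$. The $k$-th column of $X$ is $x_k$, the $k$-th row of $Y$ is $y_k^\top$, and the pair is *component $k$*. The all-ones vector and matrix are $\mathbf 1$ and $J$, and $(\cdot)_+$ is the entrywise positive part. We use $\|\cdot\|$ for the Euclidean norm of vectors and of $Z$, and for the spectral norm of matrices. The manifold $\mathcal M_Z$ consists of the nonnegative points with the same support as $Z$. The letters $c,C$ denote positive constants that may change from line to line.

## 2. THE ALGORITHM

Algorithm 1 minimizes $F$ exactly over one column or row at a time. One pass of the outer loop is a *sweep*, and $Z^t$ is the iterate after $t$ sweeps.

**Algorithm 1** HALS [7, 8]

1. Input: $A$ and $Z^0\ge0$.
2. **for** $t=1,2,\dots$ **do**
3. $\quad$ For $k=0,\dots,r-1$: $\;x_k\leftarrow\big(Ay_k-\sum_{l\ne k}\langle y_l,y_k\rangle x_l\big)_+/\|y_k\|^2$.
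4. $\quad$ For $k=0,\dots,r-1$: $\;y_k\leftarrow\big(A^\top x_k-\sum_{l\ne k}\langle x_l,x_k\rangle y_l\big)_+/\|x_k\|^2$.
5. **end for**

An update with a zero denominator is skipped. The value of an entry before the positive part is taken is called its *drive*. Rational inputs give rational iterates, and $F(Z^t)$ is nonincreasing.

To see the relation with [1], let $d$ be the drive of $x_k$. A proximal gradient step with constant $\gamma\|y_k\|^2$, $\gamma>1$, gives $((1-1/\gamma)x_k+d/\gamma)_+$. Its support contains that of $d_+$. A full Newton step on this support, followed by projection onto the orthant, therefore gives exactly the HALS update $d_+$.

## 3. THEORETICAL RESULTS

This section states the results. All proofs are in Appendix 7.

**Definition 1** (Counter machine)**.** *A counter machine has finitely many states and finitely many counters with values in $\mathbb N$. In each state it may increment a counter, or test a counter for zero and decrement it if it is positive. The next state depends on the current state and the test. The input $N$ is placed in the first counter.*

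Every recursively enumerable set $\mathcal H\subseteq\mathbb N$ is the set of inputs on which some counter machine halts [20]. Fix such a set and machine. We may assume that the machine takes at least two steps and clears its counters before halting. Let $T(N)\le\infty$ be its running time.

In Theorems 1 and 2, $r=5$ and $A$ is a nonnegative rational matrix that does not depend on $N$. The starting points $Z_N$ are nonnegative, rational and computable from $N$, with $O(\log(N+2))$ bits.

### 3.1. Supports and limit values

**Theorem 1.** *There are $A$, points $Z_N$ and a fixed entry of $Y$ such that HALS started at $Z_N$ has the following properties.*

*(i) It converges to a global minimizer of (1).*

*(ii) The entry is nonzero after some sweep if and only if $N\in\mathcal H$. The first such sweep is $T(N)$.*

*(iii) If $N\notin\mathcal H$, then $\mathcal M_{Z^{t+1}}\ne\mathcal M_{Z^t}$ for every $t\geq1$.*

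The computation can also decide the quality of the final factorization.

**Theorem 2.** *There are $A$, points $Z_N$ and rationals $F^*$ and $\Delta>0$ such that HALS started at $Z_N$ has the following properties.*

*(i) $|F(Z^t)-F^*|\le\Delta/2$ for all $t\le T(N)$.*

*(ii) If $N\notin\mathcal H$, then $Z^t$ converges and $F(Z^t)\to F^*$.*

*(iii) If $N\in\mathcal H$, then $\lim_tF(Z^t)<F^*-\Delta$.*

**Corollary 1.** *There are a fixed nonnegative rational $A$ and a $\Delta>0$ such that, for HALS with $r=5$, no algorithm can do either of the following for every rational starting point:*

*(i) approximate $\lim_tF(Z^t)$ to within $\Delta/2$;*

*(ii) output a sweep $t$ at which $F(Z^t)$ is within $\Delta$ of its limit.*

Thus every computable stopping rule that always stops must sometimes stop too early, by a fixed margin.

**Remark.** Both theorems remain true for all nonnegative starting points in some neighborhood of each $Z_N$. They also apply, at the points $Z_N$, to exact column updates under $\ell_0$ constraints. Pad $A$ and $Z_N$ with zero rows and columns. These stay zero, so every sparsity budget above a fixed constant is inactive, however large the padded matrix is.

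### 3.2. Convex problems

The obstruction to predicting supports does not come from nonconvexity or ill-conditioning.

**Theorem 3.** *For every $\kappa>1$ there is a positive definite rational matrix $H$, with condition number at most $\kappa$, that has the following property. Apply cyclic coordinate descent with exact minimization to $\min_{z\ge0}\frac12z^\top Hz$. There are rational starting points $z_N$, computable from $N$, such that the support of the iterates is eventually constant if and only if $N\in\mathcal H$.*

These results are consistent with the identification theorems in [1, 11, 13]. Our computations take place near points where the gradient vanishes at the zero entries.

The proof strategy is as follows. Component 0 fits a large constant background and leaves a residual whose signs we can prescribe. Components 1–3 form a decaying clock of period four. The clock suppresses component 4 on all but one of four groups of rows. Component 4 moves from group to group and performs one machine step per sweep. It decays faster than the clock, so it does not disturb the clock. The nonlinear errors decay geometrically, so they never change a counter.

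## 4. A WORKED EXAMPLE

The core of the clock can be followed by hand. After rescaling, and in a limit taken in Appendix 7.3, a sweep acts on six entries by

$$\begin{gathered}o_1^+=(\beta_1-2o_2)_+,\qquad o_2^+=(\beta_2-2o_3)_+,\qquad o_3^+=(\beta_3-2o_1^+)_+,\\ \beta_k^+=\mu_k^2\beta_k+\omega^2o_k^+\quad(k=1,2,3).\end{gathered}\tag{2}$$

The couplings in HALS are symmetric, but those in (2) run in one direction. This is possible because an entry that has not yet been updated is much larger than it will be after its update.

For $\omega=0$, $\mu_k=1$ and $\beta=(3,3,7)$, system (2) has the cycle in Table 1. The two zeros have drive $-7$, and all other drives are positive.

| $t \bmod 4$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $o_1$ | 3 | 3 | 1 | 1 |
| $o_2$ | 0 | 1 | 1 | 0 |
| $o_3$ | 1 | 1 | 5 | 5 |

**Table 1.** The clock cycle.

The second line of (2) will keep the ratios of the three amplitudes $\beta_k$ stable.

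## 5. CONCLUSION

In exact arithmetic, HALS with five components can run an arbitrary program on a fixed nonnegative matrix. Its supports and limit values cannot be predicted in general, so guarantees about them must restrict the instances or change the algorithm. The cases $r\le4$ and the two-block algorithms PALM and PALM-NA remain open.

## 7. APPENDIX

The parameters are rational and are chosen in the order $\omega,\varepsilon,\delta,L,\sigma,\rho,\Delta,s_0$. Each may depend on the machine and on the earlier ones. No constant depends on $N$ or $t$.

### 7.1. HALS near a stationary point

Let $M$ be a square rational matrix whose row sums and column sums are all positive. Add a *balancing* row and column:

$$\bar M=\begin{pmatrix}M&-M\mathbf 1\\-\mathbf 1^\top M&\mathbf 1^\top M\mathbf 1\end{pmatrix}.$$

Then $\bar M\mathbf 1=\bar M^\top\mathbf 1=0$, and the new off-diagonal entries are negative. Take $\sigma\ge4(\|\bar M\|+1)$, and put

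$$B=\sigma J+\bar M,\qquad E=I_4+\varepsilon^4J,\qquad Q=E^2=I_4+(2\varepsilon^4+4\varepsilon^8)J.$$

The data matrix and the starting points have the form

$$A=\begin{pmatrix}B&0\\0&Q\end{pmatrix},\qquad X=\begin{pmatrix}\sigma\mathbf 1&U\\0&E\end{pmatrix},\qquad Y=\begin{pmatrix}\mathbf 1^\top&0\\V&E\end{pmatrix},\tag{3}$$

where $U,V\ge0$ vanish at the balancing index. Note that $A\ge0$.

Along the run, $U$ and $V$ denote the same blocks of the iterates, with columns $u_k$ and rows $v_k^\top$ for $k=1,\dots,4$. Let $Z^*$ be the point (3) with $U=V=0$. It satisfies $\nabla F(Z^*)=0$ and has value $F^*=\frac12\|\bar M\|_F^2$. Since $\sigma J$ is a best rank-one approximation of $B$, every point satisfies

$$\sqrt{2F(Z)}\ge\|\bar M\|_F-\|UV\|_F.\tag{4}$$

We use the following form of the Łojasiewicz inequality [21, Theorem 3.1]. Let $G$ be subanalytic and continuous on its closed domain, and let $z^*$ be critical. Then there are $\theta\in[\frac12,1)$ and $C$ with $|G(z)-G(z^*)|^\theta\le C\operatorname{dist}(0,\partial G(z))$ near $z^*$. We apply it to $G=F+$ the indicator of the orthant.

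**Lemma 1.** *For every small $\rho>0$ there is $\Delta>0$ such that the following holds when $Z^0$ is close enough to $Z^*$. If $F(Z^t)\ge F^*-\Delta$, then $Z^0,\dots,Z^t$ lie within $\rho$ of $Z^*$. If this holds for all $t$, then $Z^t$ converges and $F(Z^t)\to F^*$.*

*Proof.* We adapt the finite-length argument of [6] to values on both sides of $F^*$. Each update fixes $Z^*$ and is Lipschitz near it. Hence a sweep starting within $\rho$ of $Z^*$ stays within $C\rho$.

Put $d=\|Z^{t+1}-Z^t\|$, $f_t=F(Z^t)-F^*$ and $D=f_t-f_{t+1}$. Each update minimizes a uniformly strongly convex quadratic over an orthant, so $D\ge cd^2$. Its optimality condition gives $\operatorname{dist}(0,\partial G(Z^{t+1}))\le Cd$, so $|f_{t+1}|^\theta\le Cd$. For $\varphi(f)=\operatorname{sign}(f)|f|^{1-\theta}$ and $0<d\le1$,

$$\varphi(f_t)-\varphi(f_{t+1})\ge\frac{(1-\theta)D}{(|f_{t+1}|+D)^\theta}\ge\frac{(1-\theta)D}{Cd+D^\theta}\ge cd.$$

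By induction, the distance traveled is at most $C(|f_0|^{1-\theta}+\Delta^{1-\theta})$, which can be made smaller than $\rho/2$. If this holds for all $t$, the sequence has finite length. Then $d\to0$, and so $f_t\to0$. ☐

**Lemma 2.** *For every small $\delta>0$ there is $\rho>0$ with the following property. Suppose that $Z^0$ has the form (3) and that $Z^0,\dots,Z^t$ lie within $\rho$ of $Z^*$. In sweep $t+1$ the balancing entries of $U,V$ stay zero, and the other entries are updated in the order $u_1,\dots,u_4,v_1,\dots,v_4$ by*

$$u_k\leftarrow\frac{\big(M'v_k-\sum_{l\ne k}Q'_{kl}u_l\big)_+}{Q'_{kk}},\qquad v_k\leftarrow\frac{\big(M'^\top u_k-\sum_{l\ne k}Q'_{kl}v_l\big)_+}{Q'_{kk}}.\tag{5}$$

*Here $M',Q'$ may change at every update, but they are within $\delta$ of $M,Q$. If also $\|U^j\|+\|V^j\|=O(s2^{-j})$ for $j\le t$, then $\|M'-M\|=O(s^22^{-t})$.*

*Proof.* Component 0 stays zero on the second block of $A$, since its drive there is nonpositive. Let $\bar x,\bar y$ be its parts on the first block.

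Algorithm 1 now gives (5), with $B-\bar x\bar y^\top$ in place of $M'$ and with $Q'$ the current Gram matrix of $y_1,\dots,y_4$ or of $x_1,\dots,x_4$. For small $\rho$, these matrices are within $\delta$ of $\bar M$ and $Q$. The off-diagonal balancing entries of $B-\bar x\bar y^\top$ are then negative and $Q'\geq0$, so the balancing entries of $U,V$ stay zero.

Component 0 is updated without clipping:

$$\bar x\leftarrow(B-UV)\bar y/\|\bar y\|^2,\qquad \bar y\leftarrow(B-UV)^\top\bar x/\|\bar x\|^2.$$

Let $\tan\bar x$ be the tangent of the angle between $\bar x$ and $\mathbf 1$. The choice of $\sigma$ gives, after the first of these updates,

$$\tan\bar x\le\tfrac12\tan\bar y+\|UV\|,\qquad\|\bar x\bar y^\top-\sigma J\|\le\|B\|\tan\bar y+\|UV\|.$$

The symmetric bounds hold after the second. Both tangents start at zero, and $\|UV\|=O(s^22^{-j})$ during sweep $j+1$. Summing this recursion proves the last claim. ☐

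### 7.2. A network that runs the machine

The next lemma is a homogeneous, error-tolerant version of the usual simulation of machines by recurrent networks [17].

**Lemma 3.** *There are an integer matrix $W$, a coordinate $e$ with $e(Ww)=e(w)$, an integer linear form $\ell$, and nonnegative integer vectors $w(N)$, affine in $N$, with the following property. Let $w^0$ be a positive multiple of $w(N)$, and let*

$$w^{t+1}=\pi_t(Ww^t+\zeta^t)_+,\qquad\pi_t>0,\qquad\|\zeta^t\|\le\eta_t\|w^t\|.$$

*Suppose that $\sum_t(N+t+1)^2\eta_t$ is below a sufficiently small constant, and write $e_t=e(w^t)$ and $T=T(N)$. Then, as far as the sequence is defined:*

*(i) $e_t>0$ and $\|w^t\|\le C(N+t+1)e_t$ for $t\le T$;*

*(ii) $\ell(w^t)\le-e_t/2$ for $t<T$;*

*(iii) $\ell(w^T)\ge e_T/2$ and $\|w^T\|\le Ce_T$ if $T<\infty$.*

*Proof.* Use a coordinate $e$, a coordinate $\nu_i$ for each counter, and coordinates $\alpha_q^1,\alpha_q^2,\gamma_q^1,\gamma_q^2$ for each state $q$. Let $i(q)$ be the counter used in state $q$, chosen arbitrarily if none is used.

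In units of $e$, the number $\nu_i-e$ records the previous value of counter $i$. The bit $\alpha_q^1-\alpha_q^2$ records that the previous state was $q$. The bit $\gamma_q^1-\gamma_q^2$ records that, in addition, counter $i(q)$ was zero.

The indicator of the current state and the change in each counter are integer linear combinations of these bits. We thus obtain linear forms $\phi_q(w)$ for the current state indicators and $n_i(w)$ for the current counters. Define $W$ by

$$e\mapsto e,\qquad\nu_i\mapsto n_i+e,\qquad\alpha_q^j\mapsto4\phi_q-je,\qquad\gamma_q^j\mapsto4(\phi_q-n_{i(q)})-je\quad(j=1,2).$$

Put $\ell=2\phi_{\rm halt}-e$. Add an idle state that leads to the initial state, and let $w(N)$ record this idle state and the input, with $e=1$.

Suppose that all $\phi_q(w)/e$ and $n_i(w)/e$ are within $\xi\le1/20$ of their true values. The function $(4a-1)_+-(4a-2)_+$ equals $0$ for $a\le1/4$ and $1$ for $a\ge1/2$. Hence $(Ww)_+$ has exact bits and represents the next configuration with error at most $\xi$.

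The counters at time $t$ are at most $N+t$. So $\zeta^t$ changes each coordinate by $O((N+t+1)\eta_te_t)$, and it increases the error by $O((N+t+1)^2\eta_t)$. By induction the error stays below $1/20$, which gives (i) and (ii). It also gives (iii), since the counters are cleared before halting. ☐

### 7.3. The matrix and the clock

The rows of $M$ are indexed by $c_1,c_2,c_3,o,g,h$ and by four copies $D_0,\dots,D_3$ of the coordinates of $w$. The columns have the same names with primes. Subscripts of $D$ and of $(\chi_0,\chi_1,\chi_2,\chi_3)=(1,1,-1,-1)$ are read modulo four. Put

$$(\kappa_1,\kappa_2,\kappa_3)=(\tfrac23,\tfrac16,\tfrac37),\qquad\mu_k=1-\omega^2\kappa_k/2.$$

Set $M(h,h')=L\ge\varepsilon^3$. Every other entry of $M$ is $\varepsilon^3$ times the corresponding entry of the following matrix $K$.

1. *Oscillator.* $K(c_k,c_k')=\mu_k$ and $K(o,c_k')=\omega$.
2. *Delay.* $K(o,o')=K(g,o')=K(g,g')=\varepsilon$, and $K(c_1,o')=K(c_1,g')=0$.
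3. *Gates.* For $i\in D_p$,
$$K(i,c_1')=\tfrac13\varepsilon^5\omega(1+2\chi_{p-1}+2\chi_{p-2}),\quad K(i,o')=-\varepsilon^4\chi_{p-1},\quad K(i,g')=-\varepsilon^2\chi_{p-2}.$$
4. *Program.* $K(D_p,D_p')=\varepsilon I$, $K(D_{p+1},D_p')=\varepsilon^2W$, and $K(D_p,h')=\varepsilon^2\ell$.
5. *Separation.* $K(c_k,c_l')=-1/4$ for $k\ne l$, and $K(c_2,o')=K(c_3,o')=-\varepsilon/2$. Every entry not yet defined in rows $c_1,c_2,c_3,h$ or in columns $c_2',c_3'$ equals $-\varepsilon^3$.

All remaining entries are zero. For small $\omega$ and then small $\varepsilon$, the leading term of every row sum and column sum is positive, as Section 7.1 requires.

Component 1 *owns* the rows $c_1,o,g,D_0,\dots,D_3$ and the columns $c_1',o',g'$. Component $k\in\{2,3\}$ owns the rows $c_k,o$ and the column $c_k'$. The *clock state* is $(u_k,v_k)_{k\le3}$. Define

$$a_t=v_1^t(c_1'),\qquad b_t=\|(u_4^t,v_4^t)\|_\infty.$$

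**Lemma 4.** *For small $\omega$, then small $\varepsilon$, then small $\delta$, there is a nonnegative rational clock state $\xi^0$ with the following property. Run (5) from a positive multiple of $\xi^0$, and suppose that $b_j\le\delta a_j$ for all $j<t$. Then, after sweep $t$:*

*(i) components 1–3 vanish on $D_t$ and at all indices they do not own;*

*(ii) at every owned index outside $D_t$, one of them has an entry at least $ca_t>0$, and all their entries are at most $Ca_t$;*

*(iii) $\varepsilon^6/2\le a_t/a_{t-1}\le2\varepsilon^6$ if $t\ge1$.*

*The state $\xi^0$ and the constants $\delta,c,C$ do not depend on $L$.*

*Proof.* First take $M'=M$, $Q'=Q$ and $u_4=v_4=0$. We prescribe which entries are zero after sweep $t$: all entries at indices not owned, the entries of $u_1$ on $D_t$, and $u_2(o)$ when $t\equiv0,3\pmod 4$. Every other entry is set equal to its drive. Sweeps 1 to 4 then define a linear map $\Phi$ on the owned entries.

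We show that $\Phi$ has a simple positive eigenvalue of strictly largest modulus. We also show that, along the orbit of its eigenvector, the prescribed zeros have negative drive and all other entries have positive drive.

*Step 1: the limit $\varepsilon\to0$.* Write $u_k^t=\varepsilon^{6t+2k}\hat u_k^t$ and $v_k^t=\varepsilon^{6t+2k+3}\hat v_k^t$. With $q=2\varepsilon^4+4\varepsilon^8$, the drive of $\hat u_k^{t+1}$ is

$$\frac1{1+q}\Big(K\hat v_k^t-q\sum_{l<k}\varepsilon^{2(l-k)}\hat u_l^{t+1}-q\sum_{l>k}\varepsilon^{2(l-k)-6}\hat u_l^t\Big).$$

The coefficients $q\varepsilon^{2(l-k)}$ and $q\varepsilon^{2(l-k)-6}$ tend to $2$ for $(k,l)=(1,2),(2,3),(3,1)$, and to $0$ for the other pairs. They matter only in row $o$, the one index with several owners.

Put $\beta_k=\omega\hat v_k(c_k')$ and $o_k=\hat u_k(o)$. Divide $\hat v_1(o')$, $\hat u_1(g)$, $\hat v_1(g')$ and $\hat u_1|_{D_p}$ by $\varepsilon$, $\varepsilon^2$, $\varepsilon^3$ and $\varepsilon^5$, respectively. In these variables every coefficient has a limit as $\varepsilon\to0$.

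In the limit, $(\beta,o)$ obeys (2) with the prescribed zeros. The entries at $o'$, $g$ and $g'$ after sweep $t$ are $o_1^t$, $o_1^{t-1}$ and $o_1^{t-1}$. The drive on $D_p$ in sweep $t$ is

$$\tfrac13(1+2\chi_{p-1}+2\chi_{p-2})\beta_1^{t-1}-\chi_{p-1}o_1^{t-1}-\chi_{p-2}o_1^{t-2}.\tag{6}$$

These entries, and $\hat u_k^t(c_k)=\mu_k\beta_k^{t-1}/\omega$, are determined by recent values of $(\beta,o)$. They add only zero eigenvalues to the limit of $\Phi$.

*Step 2: the spectrum of (2).* For $\omega=0$, the vector $\beta$ is constant. Put

$$\tau_1=\beta_1,\quad\tau_2=\beta_3-2\tau_1,\quad\tau_3=\beta_2-2\tau_2,\quad\tau_4=\beta_1-2\tau_3,\quad\tau_5=\beta_3-2\tau_4.$$

Four sweeps send any $(\beta,o)$ to $(\beta,(\tau_1,0,\tau_2))$, so the four-sweep map is a projection of rank three. On its range, $o$ runs through

$$(\tau_1,0,\tau_2),\quad(\tau_1,\tau_3,\tau_2),\quad(\tau_4,\tau_3,\tau_5),\quad(\tau_4,0,\tau_5).$$

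For small $\omega$, starting from this range, four sweeps change $\beta$ by

$$\omega^2\Big(\sum_{t=1}^4o^t-4\operatorname{diag}(\kappa_k)\beta\Big)+O(\omega^4)=2\omega^2\Gamma\beta+O(\omega^4),\qquad
\Gamma=\begin{pmatrix}-22/3&-2&4\\4&2/3&-2\\12&4&-48/7\end{pmatrix}.$$

We have $\Gamma(3,3,7)^\top=0$ and

$$\det(\lambda I-\Gamma)=\lambda\big(\lambda^2+\tfrac{284}{21}\lambda+\tfrac{556}{63}\big).$$

So the other two eigenvalues of $\Gamma$ are distinct and negative.

First-order perturbation of a semisimple eigenvalue [22, Section II.2.3] shows that the four-sweep map has eigenvalues $1+2\omega^2\lambda+o(\omega^2)$, one for each eigenvalue $\lambda$ of $\Gamma$. The $\beta$-parts of their eigenvectors tend to the eigenvectors of $\Gamma$. All other eigenvalues tend to zero. Hence there is a simple positive dominant eigenvalue, and its orbit tends to that of Table 1.

On that cycle $o_1^t=2+\chi_t$, so (6) equals

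$$1-\chi_{p-1}\chi_{t-1}-\chi_{p-2}\chi_{t-2}.$$

This is $-1$ if $t\equiv p$ and at least $1$ otherwise. Thus all owned drives have the required strict signs. Fix a small $\omega>0$. By continuity, the dominant eigenvalue and these signs persist for small $\varepsilon>0$.

*Step 3: indices that are not owned.* The terms involving $Q$ only lower a drive, so we ignore them. If component $k$ does not own a row, then $K$ is negative in that row at every column it owns. The drive is therefore negative.

For columns, use $\hat u_k(c_k)\ge2/\omega$ and $o_k\le6$. Up to a positive factor, the drive at a column not owned is at most

- $-\hat u_k(c_k)/4+6\omega$ at $c_l'$;
- $\varepsilon(-\hat u_k(c_k)/2+6)$ at $o'$;
- $-\varepsilon^3\hat u_k(c_k)+O(\varepsilon^6)$ at every other such column.

All of these are negative.

*Step 4: perturbations.* Let $\xi^*$ be the eigenvector and $\lambda$ its eigenvalue. Choose a norm on the invariant complement in which $\Phi/\lambda$ is a strict contraction. Consider the cone of vectors $\alpha\xi^*+\zeta$ with $\zeta$ in the complement and $\|\zeta\|\le\gamma\alpha$.

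The map $\Phi$ sends this cone into a strictly narrower one. For small $\gamma$, all drives during four sweeps from the cone have the required signs, with margin $c\alpha$. The errors in $M',Q'$ and the presence of component 4 change each drive by $O(\delta\alpha)$. Here we use that component 4 is updated last, so that only $b_j$ affects the clock in sweep $j+1$.

For small $\delta$, the signs and the cone are therefore preserved. This proves (i) and (ii). It also proves (iii), since $\beta_1$ changes by a factor close to one in each sweep. Take for $\xi^0$ a rational point inside the cone with the same support as $\xi^*$. The entry $L$ multiplies only zeros in this argument. ☐

We also take $\varepsilon$ and $\delta$ so small that $Q'$ is within $0.01$ of $I$ entrywise, its off-diagonal entries are at least $\varepsilon^4$, and $M'(h,j)<0$ for $j\ne h'$.

### 7.4. The simulation

Put $s=s_0/(N+1)$. Define $Z_N$ by (3), with clock state $s\xi^0$ and

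$$u_4|_{D_0}=s^2w(N),\qquad v_4|_{D_0'}=\varepsilon^4s^2w(N).$$

All other entries of $u_4,v_4$ are zero. As $s_0\to0$, we have $Z_N\to Z^*$ uniformly in $N$.

**Proposition 1.** *Let $\delta$ be small, independently of $L$, and let $s_0$ be small. Put $T=T(N)$. For all $t\le T$:*

*(i) $Z^t$ is within $\rho$ of $Z^*$, $|F(Z^t)-F^*|\le\Delta/2$, and $b_t\le\delta a_t$;*

*(ii) $u_4^t$ is nonzero and supported on $D_t$;*

*(iii) $v_4^t(h')=0$ if $t<T$.*

*If $T<\infty$, then $v_4^T(h')\ge c_0b_T>0$, where $c_0$ does not depend on $L$.*

*Proof.* Write $w^t=u_4^t|_{D_t}$ and $\eta_t=s^22^{-t}$. We add to the induction hypothesis that $v_4^t=O(\|w^t\|)$, that $v_4^t$ vanishes at $c_k',o',g'$, and that

$$v_4^t|_{D_t'}=\pi_t'w^t+O(\eta_t\|w^t\|),\qquad v_4^t|_{D_{t+1}'}=O(\eta_t\|w^t\|),\tag{7}$$

with $\pi_t'/\varepsilon^4\in[0.9,1.1]$. All claims hold at $t=0$.

Suppose that they hold up to some $t<T$. By Lemma 4, $\|U^j\|+\|V^j\|=O(s2^{-j})$ for $j\le t$. Lemma 2 then gives $\|M'-M\|=O(\eta_t)$ in sweep $t+1$, and Lemma 4 applies to that sweep.

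Consider the update of $u_4$. At an owned row outside $D_{t+1}$, the numerator in (5) is at most $Cb_t-c\varepsilon^4a_{t+1}$ before clipping. The constants here do not depend on $L$, and the expression is negative for small $\delta$. The drive at $h$ is negative because $v_4^t(h')=0$.

On $D_{t+1}$ the clock vanishes. Among the columns on which $v_4^t$ can be nonzero, only $D_t'$ and $D_{t+1}'$ are coupled to these rows in $M$. So (7) gives

$$w^{t+1}=\pi_t\big(Ww^t+O(\eta_t\|w^t\|)\big)_+,\qquad0<\pi_t\le1.2\,\varepsilon^9.$$

Since $\sum_t(N+t+1)^2\eta_t=O(s_0^2)$, Lemma 3 applies. In particular, $0<e_{t+1}\le2\varepsilon^9e_t$.

Now consider the update of $v_4$. The clock suppresses it at $c_k',o',g'$ in the same way, and the clock is zero in every other column. The program entries of $M$ give (7) at time $t+1$. The drive at $h'$ is

$$\big(\varepsilon^5\ell(w^{t+1})+O(\eta_t\|w^{t+1}\|)\big)/Q_{44}'.$$

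By Lemma 3, this is negative if $t+1<T$, and it is at least $c_0b_T$ if $t+1=T$.

Finally,

$$b_{t+1}/a_{t+1}\le C(N+t+2)(4\varepsilon^3)^{t+1}s\le Cs_0\le\delta.$$

Inequality (4) and monotonicity give $F^*-O(s^2)\le F(Z^{t+1})\le F(Z_N)$. So $F(Z^{t+1})$ is within $\Delta/2$ of $F^*$, and Lemma 1 keeps $Z^{t+1}$ within $\rho$ of $Z^*$. ☐

### 7.5. Proofs of the main results

**Proof of Theorem 1.** Take $L=\varepsilon^3$. Then $\|\bar M\|=O(\varepsilon^3)<1$, while all singular values of $Q$ are at least one. So the product of the factors in $Z^*$ is a best rank-five approximation of $A$, and $F^*$ is the global minimum. Lemma 1 gives (i). Proposition 1 gives (ii) and (iii), with the entry $v_4(h')$. ☐

For Theorem 2 we take $L$ large, so that halting starts an instability.

**Lemma 5.** *For every $c_1>0$, the following holds when $L$ is large enough. Let $\mathcal K\subseteq\{1,2,3,4\}$, and suppose that the other components in (5) vanish at $h,h'$ before and after sweep $t+1$. Put*

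$$h_t=\max_{k\in\mathcal K}v_k^t(h'),\qquad m_t=\max_{k\in\mathcal K}\|(u_k^t,v_k^t)\|_\infty.$$

*If $h_t\ge c_1m_t>0$, then $m_{t+1}=h_{t+1}\ge L^2h_t/4$.*

*Proof.* Row $h$ of $M'$ is negative outside column $h'$. For components in $\mathcal K$, the new entries are therefore at most $2Lh_t$ at $h$, at most $3L^2h_t$ at $h'$, and at most $Cm_t$ elsewhere. Here $C$ does not depend on $L$. For a component $k$ that attains $h_t$,

$$u_k^{t+1}(h)\ge\frac{(L-\delta)h_t-Cm_t-0.06Lh_t}{1.01}\ge\frac{Lh_t}2,$$

$$v_k^{t+1}(h')\ge\frac{(L-\delta)Lh_t/2-Cm_t-0.09L^2h_t}{1.01}\ge\frac{L^2h_t}4.$$

For large $L$, the last quantity exceeds all new entries outside column $h'$. ☐

**Proof of Theorem 2.** Choose $L\ge4$ by Lemma 5 with $c_1=\min(1,c_0,\delta/C)$, where $C$ is the constant in Lemma 4(ii). Proposition 1 and Lemma 1 give (i) and (ii).

Let $T=T(N)<\infty$, and suppose that $F(Z^t)\ge F^*-\Delta$ for all $t$. By Lemma 1, all iterates stay within $\rho$ of $Z^*$, so (5) holds forever.

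From time $T$, as long as $b_t\le\delta a_t$, Lemma 4 keeps the clock zero at $h,h'$ in the next sweep. Lemma 5 with $\mathcal K=\{4\}$ then makes $v_4^t(h')$ grow geometrically, while $a_t$ decays. So there is a first $t^*>T$ with $b_{t^*}>\delta a_{t^*}$.

At that time $v_4^{t^*}(h')=b_{t^*}$, and Lemma 4 still bounds all clock entries by $Ca_{t^*}$. Hence Lemma 5 applies with $\mathcal K=\{1,2,3,4\}$ at time $t^*$ and at every later time. The iterates are unbounded, which is a contradiction. Thus $F(Z^t)<F^*-\Delta$ for some $t$, and (iii) follows by monotonicity. ☐

**Proof of Corollary 1.** Take $\mathcal H$ undecidable in Theorem 2. An approximation as in (i) is below $F^*-\Delta/2$ exactly when $N\in\mathcal H$. For a sweep $t$ as in (ii), the computable rational $F(Z^t)$ is below $F^*$ exactly when $N\in\mathcal H$. Either algorithm would decide $\mathcal H$. ☐

**Proof of the neighborhood claim in the Remark.** In the first sweep from $Z_N$, every entry that the proofs require to vanish has strictly negative drive. This includes the balancing entries and the entries of component 0 on the second block, because all $u_k,v_k$ are nonzero. By continuity, these entries also vanish after one sweep from any nearby nonnegative point. The other requirements are inequalities that can be taken with slack. The same inductions therefore apply from $t=1$. ☐

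**Proof of Theorem 3.** Take $L=\varepsilon^3$. Let $\xi=(u_1,\dots,u_4,v_1,\dots,v_4)$, without the balancing entries, and put

$$\Psi(\xi)=\tfrac12\sum_{k,l}Q_{kl}\big(\langle u_k,u_l\rangle+\langle v_k,v_l\rangle\big)-\sum_ku_k^\top Mv_k.$$

Cyclic coordinate descent on $\Psi$ over the orthant is (5) with $M'=M$ and $Q'=Q$. The induction in Proposition 1 therefore applies, with no need for Lemmas 1 and 2.

Write $\xi_*=v_4(h')$. Append three nonnegative coordinates $p_1,p_2,p_3$, updated last and started at zero, and minimize

$$\Psi(\xi)+\tfrac12\|p\|^2-\varepsilon p_1p_2-\varepsilon p_2p_3-\varepsilon^4p_1\xi_*+\varepsilon p_3\textstyle\sum_i\xi_i.$$

The dimension does not depend on $\varepsilon$, and the Hessian is $I+O(\varepsilon)$. It is thus positive definite with condition number at most $\kappa$ for small $\varepsilon$. The new updates are

$$p_1^+=\varepsilon p_2+\varepsilon^4\xi_*^+,\qquad p_2^+=\varepsilon(p_1^++p_3),\qquad p_3^+=\varepsilon\big(p_2^+-\textstyle\sum_i\xi_i^+\big)_+.$$

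If $N\notin\mathcal H$, then $\xi_*$ and $p$ stay zero, and the support changes in every sweep.

If $N\in\mathcal H$, then $p_1,p_2>0$ from sweep $T(N)$ on, with $p_1\le p_2/\varepsilon$ and $p_2^+\ge\varepsilon^2p_2$. The off-diagonal entries of $\nabla^2\Psi$ are $O(\varepsilon^3)$. Hence, with $C$ independent of $\varepsilon$,

$$\|\xi^+\|_\infty\le C\varepsilon^3\|\xi\|_\infty+2\varepsilon^4p_1.$$

The ratio $R=\|\xi\|_\infty/p_2$ satisfies $R^+\le C\varepsilon R+2\varepsilon$, so eventually $R\le3\varepsilon$. At that point $p_3\ge\varepsilon p_2/2$. In the next sweep, each coordinate of $\xi$ in turn has drive at most a positive multiple of

$$(C\varepsilon^4+\varepsilon^3-\varepsilon^2/2)\,p_2<0.$$

So $\xi$ becomes zero, and the same estimate keeps it zero. The support is $\{p_1,p_2,p_3\}$ from then on. ☐
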